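# Rigorous Scaling Laws in Width and Data for Quadratic Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Girardin et al. (2026) used replica-symmetric state evolution to predict how the test error of a quadratic two-layer network scales with its width $p$, the number of samples $n$ and the weight decay. When $p$ is below the input dimension $d$, the underlying matrix problem is non-convex, and the prediction has remained heuristic. We prove both of their scaling laws, in every phase and for every global minimizer of the original model. Before interpolation, and under large regularization, we obtain exact constants. These include the crossover between underfitting and overfitting, which determines the optimal narrow width. After interpolation, we prove matching upper and lower bounds, including the second descent at rate $n/(pd)$. We also show that the state evolution is false in general: at $n=2pd$ it predicts a diverging error, while the true error stays bounded.

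## 1 Introduction

Neural scaling laws describe how test error depends on data and model size [1]. Most of their theory concerns models with fixed features. Quadratic two-layer networks are among the few tractable models in which the features are learned and the width restricts what can be learned.

Girardin, Troiani, Xu, Erba, Krzakala and Zdeborová [2] derived a phase diagram for empirical risk minimization in this model. Their Result 1 is a system of state-evolution equations, and their Results 2 and 3 extract scaling exponents from it. The derivation makes three unproved steps. It replaces the quadratic features by Gaussian matrices, extends state evolution to arbitrary polynomial scalings, and assumes replica symmetry in a non-convex problem. A rigorous treatment is left open.

This paper proves the phase diagram by a direct argument that uses none of these steps. It also exhibits a regime where the equations give the wrong answer.

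**Model setting.** Let $x_1,\dots,x_n$ be independent $\mathcal N(0,I_d)$ vectors. A network with weights $W\in\mathbb R^{p\times d}$ computes
$$f(x;W)=\frac1{d\sqrt p}\sum_{j=1}^p\big((w_j^\top x)^2-|w_j|^2\big)=x^\top Ax-\operatorname{Tr}A,\qquad A=\frac{W^\top W}{d\sqrt p}.$$
Our $A$ is the matrix $S/\sqrt d$ of [2]. Norms and inner products on $\mathbb R^n$ are *normalized*: $\|v\|_q^q=\frac1n\sum|v_\mu|^q$ and $\langle v,w\rangle=\frac1n\sum v_\mu w_\mu$. Define
$$(\mathcal TA)_\mu=x_\mu^\top Ax_\mu-\operatorname{Tr}A,\qquad \mathcal T^*v=\frac1n\sum_\mu v_\mu(x_\mu x_\mu^\top-I).$$
The labels are $y=\mathcal TA_\star+\sqrt\Delta\,\xi$, where $\xi$ is independent standard Gaussian noise. The target $A_\star$ has eigenvalues $a_i=i^{-\gamma}/\sqrt{\zeta(2\gamma)}$ for $i\le d$, and we put $a_i=0$ for $i>d$. Both $\gamma>1/2$ and $\Delta>0$ are fixed.

Training minimizes $\sum_\mu(y_\mu-f(x_\mu;W))^2+\lambda\|W\|_F^2$. Put $\tilde\lambda=\lambda\sqrt{p/d}$ and
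$$\omega=\sqrt{d/n},\qquad \sigma=\tfrac12\sqrt\Delta\,\omega,\qquad \tau=\frac{d^{3/2}\tilde\lambda}{4n}.$$
An equivalent problem is to minimize
$$L(A)=\tfrac12\|y-\mathcal TA\|_2^2+2\tau\operatorname{Tr}A\qquad\text{over } A\succeq0,\ \operatorname{rk}A\le p. \tag{1}$$
The excess test error of a minimizer $\hat A$ is $\mathcal E=\|\hat A-A_\star\|_F^2$. Throughout, $d\to\infty$ and $d^{1+c_0}\le n\le d^{1/c_0}$, where $c_0>0$ is an arbitrarily small constant. All results hold simultaneously for all global minimizers.

**Summary of main results.**

- Theorem 1 gives the error with its exact constant when $p\ll\min(d,n/d)$, and at every width when $\tau\gg\sigma$.
- Theorem 2 gives the error up to constants after interpolation. The two theorems imply Results 2 and 3 of [2] in full (Corollary 3).
- Theorem 4 disproves Result 1 of [2] at its predicted interpolation peak.
- Corollary 5 computes the best narrow width and its error. These constants were left undetermined in [2].

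**Further related works.** The full-width rates, including the exponent $2/5$ below, were predicted in [3]. Sharp asymptotics for $p\ge d$ and $n\asymp d^2$ appear in [4], and gradient flow at extensive width is studied in [5]. Universality of message-passing iterations for quadratic features is proved in [6]. These works do not determine the global minimizers of (1) at sublinear width.

The closest rigorous precedent for Theorem 1 is due to Agterberg and Vidal [7]. They relate non-convex matrix sensing to matrix denoising for Gaussian measurement matrices and a well-conditioned target of known rank $r$, when $n\gg dr^2$. Here the measurements are quadratic features, the target has full rank, $n\gg pd$ suffices, and the rank cutoff may lie inside the noise spectrum. McRae [8] proves upper bounds for factorized estimators with rank-one measurements when the samples outnumber the parameters. Zhou, Dai, Koehler and Srebro [9] prove consistency of convex nuclear-norm interpolation for Gaussian measurement matrices.

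The proof of Theorem 2 follows a known plan for interpolators [9, 10]: estimate the minimal norm precisely, then control all predictors of that norm. It also uses the small-ball method [11], Gaussian rounding of semidefinite programs [12], and a certificate of the kind used in ellipsoid fitting [13]. The additional ingredients are a coupling that pairs samples with opposite noise, and an alternation of rounding and refitting that respects the width.

**Notations.** We write $X\lesssim Y$ if, with probability tending to one, $X\le CY$ for a factor $C$ that is bounded in probability. We write $X\asymp Y$ if both directions hold, and $X\prec Y$ if $X\lesssim Y\log^Cd$ for a constant $C$. In a statement quantified "for all", one factor serves all cases. The symbols $O$, $o$ and $\sim$ are also meant in probability.

The letter $M$ denotes any sequence that diverges slowly enough. A bound $X\lesssim M^CY$ for every such sequence implies $X\lesssim Y$.

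Operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The matrix $B^+_{(p)}$ is the nearest positive semidefinite matrix to $B$ of rank at most $p$, and $A_K=(A_\star)^+_{(K)}$. A GOE matrix has off-diagonal variance $1/d$.

## 2 Scaling laws in the width and the number of samples

Define
$$\nu(a)=\begin{cases}a+\sigma^2/a,&a\ge\sigma,\\2\sigma,&a<\sigma,\end{cases}\qquad \eta(a)=(\nu(a)-\tau)_+,$$
$$R(a)=(\eta(a)-a)^2+2\eta(a)\min(a,\sigma^2/a),\qquad \mathcal R_p=\sum_{i\le p}R(a_i)+\sum_{i>p}a_i^2 .$$
Here $\nu(a)$ is the usual location of a spike $a$ under GOE noise of size $\sigma$ [14], and $R(a)$ is the error made by keeping that spike.

**Theorem 1 (Before interpolation, or with large regularization).**

1. *If $p\ll\min(d,n/d)$, then for every $\tau\ge0$,*
$$\mathcal E=\mathcal R_p+o(\mathcal R_p+p\sigma^2).$$
*In particular, $\mathcal E\sim\mathcal R_p$ if $\limsup\tau/\sigma<2$ or $\sigma=O(a_p)$.*
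2. *If $\tau\gg\sigma$, then for every $p$,*
$$\mathcal E\sim\sum_{i\le p}\min(a_i,\tau)^2+\sum_{i>p}a_i^2 .$$
3. *If $p\ge d$, $n\gg d^2$ and $\tau\le\sigma$, then $\mathcal E\asymp d^2/n$.*

**Theorem 2 (After interpolation).** *Suppose that $n\le d^{2-c_0}$, $pd\ge nd^{c_0}$ and $d^{-1/c_0}\le\tau\le\sigma$. Then*
$$\mathcal E\asymp\frac n{pd}+\Big(\frac n{d^2}\Big)^{2/5}+\Big(\frac dn\Big)^{1-\frac1{2\gamma}} .$$
*If moreover $\tau\ll\sigma$ and the first term is the largest, then $\mathcal E\ge(1-o(1))\,\Delta n/(4pd)$.*

The last constant is the one predicted in [2]. The proofs are in Appendices B and C, and both use the coupling of Appendix A.

**Corollary 3 (The phase diagram).** *Let $n\asymp d^\alpha$, $p\asymp d^\rho$ and $\tilde\lambda\asymp d^\ell$, with $\alpha>1$ and $\rho>0$. Then $\mathcal E\asymp d^\beta$ in each of the following cases. For $\ell<\alpha/2-1$,*
$$\beta=\begin{cases}\max\{-(2\gamma-1)\rho,\ \rho+1-\alpha\},&\rho<\min(1,\alpha-1),\\[2pt] \max\{\alpha-1-\rho,\ \tfrac25(\alpha-2),\ -(\alpha-1)(1-\tfrac1{2\gamma})\},&\alpha<2,\ \rho>\alpha-1,\\[2pt] 2-\alpha,&\alpha>2,\ \rho>1.\end{cases}$$
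*For $\ell>\alpha/2-1$, with $\rho'=\min\{\rho,(\alpha-\ell-\frac32)_+/\gamma\}$,*
$$\beta=\begin{cases}-(2\gamma-1)\rho',&\rho'<1,\\ 2(\ell+2-\alpha),&\rho'>1.\end{cases}$$

*Proof.* We have $\tau/\sigma\asymp d^{\ell-\alpha/2+1}$, and $R(a)\asymp\sigma^2$ uniformly in $a$ when $\tau\le\sigma$. Substitute into Theorems 1 and 2. ∎

Resolving the maxima gives the exponents and thresholds of [2, Results 2 and 3].

**Under-regularized regime.** For $1<\alpha<2$, increasing the width leads through four phases.

- **Low width.** For $p\ll(n/d)^{1/(2\gamma)}$, the error is asymptotic to the omitted tail $\sum_{i>p}a_i^2$.
- **Overfitting before interpolation.** For $(n/d)^{1/(2\gamma)}\ll p\ll n/d$, we have $\mathcal E\sim\Delta pd/n$.
- **Decay after interpolation.** Fitting the noise requires a trace of order $\sqrt{n/d}$. Spreading this trace over $p$ neurons costs at least order $n/(pd)$ in error. Theorem 2 shows that every minimizer attains this order.
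- **Plateau.** Once another term of Theorem 2 dominates, the order of the error no longer depends on $p$.

**Over-regularized regime.** The network learns the target eigenvalues that survive both the threshold $\tau$ and the width $p$. Sampling noise does not affect the leading constant. If $\tau\ge a_1$, then $\mathcal E\to1$.

**Near the interpolation threshold.** The equations of [2] place a peak at $n=2pd$, whose height diverges as the regularization vanishes. There is no such divergence.

**Theorem 4 (Failure of the replica-symmetric prediction).** *Fix $c>0$. If $n\ge(1+c)p(d+1)$, then $\mathcal E\lesssim1$ simultaneously for all $\lambda\ge0$. In contrast, if $n=2pd$, $p\ll d$ and $0<\tau\ll\sigma$, then no sequence of positive solutions of the equations in [2, Result 1] predicts a bounded nonnegative error.*

The proof is in Appendix D. The failure occurs on a phase boundary, so it is compatible with Corollary 3. It is also consistent with the replicon instability noted in [2].

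## 3 The optimal width

Theorem 1 remains valid in the crossover $a_p\asymp\sigma$, where the first minimum of the error lies.

**Corollary 5 (Best narrow network).** *Let $\tau\ll\sigma$ and $n\ll d^{1+2\gamma}$. Among widths $p\ll\min(d,n/d)$, the asymptotic error is minimized at*
$$p_{\rm opt}\sim\Big(\frac{4n}{3\zeta(2\gamma)\Delta d}\Big)^{\frac1{2\gamma}},\qquad\text{where}\qquad \mathcal E\sim\frac{2\gamma(\gamma+1)}{4\gamma^2-1}\,\frac{\Delta\,p_{\rm opt}\,d}{n}.$$

*Proof.* Setting $\tau=0$ changes $\mathcal R_p$ by $o(p\sigma^2)=o(\mathcal R_p)$. The gain $a^2-R(a)$ from keeping a spike is then $-4\sigma^2$ for $a\le\sigma$, and $(a^2-3\sigma^2)(a^2+\sigma^2)/a^2$ for $a>\sigma$. So the optimum has $a_p\sim\sqrt3\,\sigma$. At this width, Riemann sums give $\mathcal R_p\sim p\sigma^2\big(2+\frac1{2\gamma+1}+\frac3{2\gamma-1}\big)$. ∎

The cutoff $\nu(\sqrt3\sigma)=4\sigma/\sqrt3$ is the Gavish–Donoho threshold for matrix denoising [15]. By Theorem 2, the widths covered there cannot improve the order of this error.

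For small $\alpha$, this minimum and the plateau have the same order, and [2] asks which is lower. Their predicted plateau is $\frac{24\gamma^3}{(4\gamma^2-1)(\gamma+1)}\sigma^2(a_1/\sigma)^{1/\gamma}$. The ratio of our minimum to this value is
$$(1+1/\gamma)^2\,3^{-1-1/(2\gamma)}<1,$$
since the ratio increases with $1/\gamma$ on $(0,2]$ and equals one at $1/\gamma=2$. We do not prove their plateau constant. If it is correct, the narrow network is better for all $\gamma$ and $\Delta$, and the jump in optimal width reported at $d=400$ does not persist as $d\to\infty$.

## 4 Discussion and limitations

The predicted scaling exponents are correct, even though the equations that produced them can fail when $n\asymp pd$. Before interpolation, the objective is close to a matrix denoising objective. After interpolation, the error is governed by a second-order correction to the smallest trace that fits the labels.

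We have not determined the exact constants after interpolation or the exact error for $n\asymp pd$. We do not treat noiseless labels, $n\le d^{1+o(1)}$, or the predicted law of the weights. The results concern global minimizers and do not show that gradient descent finds them.

## Appendix A. Separating the noise from the design

### A.1 Standard estimates

We use the following facts. Applied in dimension $2d$ to concatenated pairs of inputs, they also control bilinear forms.

**(F1)** For fixed symmetric $H$, the entries of $\mathcal TH$ are i.i.d. and centered, with variance $2\|H\|_F^2$ and subexponential norm at most $C\|H\|_F$. Consequently,
$$\mathbb E|(\mathcal TH)_1|\ge c\|H\|_F,\qquad \|\mathcal TH\|_2^2\sim2\|H\|_F^2,\qquad \|\mathcal TH\|_\infty\prec\|H\|_F .$$

**(F2)** For fixed $v$ and a fixed matrix $B$ with $d$ rows,
$$\mathbb E\|B^\top(\mathcal T^*v)B\|\le C\big(\|v\|_2\|B\|\|B\|_F/\sqrt n+\|v\|_\infty\|B\|_F^2/n\big).$$
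Indeed, let $X$ be the input matrix and $X'$ an independent copy. Jensen's inequality and a $45^\circ$ rotation of $(X,X')$ bound the left side by $\frac2n\mathbb E\|B^\top X^\top\operatorname{diag}(v)X'B\|$. Apply Chevet's inequality $\mathbb E\|PGQ\|\le\|P\|\|Q\|_F+\|P\|_F\|Q\|$, for standard Gaussian $G$, first to $X'$ and then to $X$.

**(F3)** Let $\phi$ be Lipschitz with $\phi(0)=0$, and let $\varepsilon$ be a vector of independent signs. Symmetrization and contraction [16] give
$$\mathbb E\sup_{H\in\mathcal K}\Big|\frac1n\sum_\mu\phi((\mathcal TH)_\mu)-\mathbb E\phi((\mathcal TH)_1)\Big|\le4\operatorname{Lip}(\phi)\,\mathbb E\sup_{H\in\mathcal K}|\langle\mathcal T^*\varepsilon,H\rangle| .$$
With (F2), this implies $\|\mathcal TH\|_1\lesssim\|H\|_F+\omega\|H\|_*$ for all $H$.

**(F4)** Let $Z$ be a GOE matrix. By rigidity [17], with probability tending to one, $\|Z\|\le2+d^{-1/2}$, and the number of eigenvalues above $2-t$ is of order $dt^{3/2}$ for all $d^{-1/2}\le t\le4$. Hence, for $d^{-1/6}\le\theta\le1$, the matrix
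$$\Lambda_\theta=(2+\theta^2)I-Z$$
satisfies $\Lambda_\theta\succeq\frac12\theta^2I$ and $\operatorname{Tr}\Lambda_\theta^{-1}\le Cd$.

**(F5)** Let $n\ll d^2$, $\hat x_\mu=x_\mu/|x_\mu|$ and $\Theta_{\mu\nu}=(\hat x_\mu^\top\hat x_\nu)^2-1/d$. Then $\|\Theta-I\|=o(1)$ by [13, Lemma 2.1]. Since $\Theta$ is the Gram matrix of the matrices $\hat x_\mu\hat x_\mu^\top-I/d$, splitting $B$ into its traceless and scalar parts gives
$$\|\mathcal TB\|_2\lesssim\sqrt d\,\omega\|B\|_F\qquad\text{for all }B.$$
Also, the Gaussian operator norm bound and a union bound give $\|\sum_{\mu\in S}x_\mu x_\mu^\top\|\prec d+|S|$ for all index sets $S$.

### A.2 Pairing the samples

Call $u\in\mathbb R^n$ *paired* if $\|u\|_2=1$, $\|u\|_\infty\le\log d$ and, after reordering, $u_{2i-1}=-u_{2i}=g_i$ for $i\le m=n/2$. We write the proofs for even $n$. For odd $n$, one sample has weight zero and is left out of the pairing, which changes normalizations by $1+O(1/n)$.

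The noise is close to a paired vector. Round each $\xi_\mu$ to the nearest multiple of $\omega$, and match as many opposite values as possible. Let $\pi_j$ be the probability of the value $j\omega$. The expected number of unmatched samples is at most $1+\sum_j\sqrt{2n\pi_j}\le C\sqrt{n/\omega}$, which is a fraction $O(d^{-1/2})$ of the sample. Setting the unmatched entries to zero and normalizing gives a paired vector $u$, depending only on $\xi$, such that
$$\|\xi-u\|_2^2+|\langle u,\xi\rangle-1|\prec\omega^2+d^{-1/2}. \tag{2}$$
For the second term we used $2\langle u,\xi\rangle=1+\|\xi\|_2^2-\|\xi-u\|_2^2$.

**Lemma 6 (Coupling).** *Fix a paired $u$. On an enlarged probability space, there are a GOE matrix $Z$ and a copy $\tilde{\mathcal T}$ of $\mathcal T$, independent of $Z$, with the following properties.*

*(a) $\|\mathcal T^*u-\omega Z\|\prec\omega^2$. If $\max(d^{-1/6},d^c\omega)\le\theta\le1$ for some $c>0$, then $\pm(\mathcal T^*u-\omega Z)\preceq\frac\omega2\Lambda_\theta$ with probability tending to one.*

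*(b) For all symmetric $H$,*
$$\min_{\chi\in\mathbb R}\|\mathcal TH-\tilde{\mathcal T}H-\chi u\|_1\prec\omega\|H\|_F+\omega^2\|H\|_* .$$

*(c) If $H$ is a given symmetric function of $Z$, then*
$$\|\mathcal TH-\tilde{\mathcal T}H-\omega\langle Z,H\rangle u\|_\infty\prec\omega\|H\|_F+\omega^2\|H\|_* .$$
*If $H$ is deterministic, then $\|\mathcal TH-\tilde{\mathcal T}H\|_\infty\prec\omega\|H\|_F$.*

*Proof.* Let $z_i,z_i'=(x_{2i-1}\pm x_{2i})/\sqrt2$, and stack these independent Gaussian vectors as the rows of $X_+$ and $X_-$. Put
$$\Sigma=\frac1m\sum_ig_i^2z_iz_i^\top,\qquad f_i=\frac{g_i\Sigma^{-1/2}z_i}{\sqrt m}.$$
By (F2), $\|\Sigma-I\|\prec\omega$, so $|f_i|\prec\omega$. The matrix $F$ with rows $f_i^\top$ has orthonormal columns. With a new standard Gaussian $d\times d$ matrix $G'$, set
$$G=F^\top X_-,\qquad Z=\frac{G+G^\top}{\sqrt{2d}},\qquad \tilde X_-=FG'+(I-FF^\top)X_- .$$
Given $X_+$, the matrices $G$ and $\tilde X_-$ are independent and standard Gaussian. Thus $X_+,\tilde X_-,G$ are independent. Rotate $(X_+,\tilde X_-)$ back to obtain inputs $\tilde x_\mu$ and their operator $\tilde{\mathcal T}$.

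(a) The weights in each pair are opposite, so
$$\mathcal T^*u=\frac1n\sum_ig_i(z_iz_i'^\top+z_i'z_i^\top)=\frac{\Sigma^{1/2}G+G^\top\Sigma^{1/2}}{\sqrt{2n}}.$$
The first claim follows. For the second, use $\|\Sigma^{1/2}-I-\frac12(\Sigma-I)\|\prec\omega^2$. Conditionally on $G$, apply (F2) to $\Sigma-I$ with $B=[\Lambda_\theta^{-1/2},\,G\Lambda_\theta^{-1/2}/\sqrt d]$. By (F4), $\|B\|\lesssim1/\theta$ and $\|B\|_F^2\lesssim d$. Therefore
$$\|\Lambda_\theta^{-1/2}(\mathcal T^*u-\omega Z)\Lambda_\theta^{-1/2}\|\prec\omega(\omega/\theta+\omega^2/\theta^2),$$
which is $o(\omega)$ even with the logarithmic factors.

(b) For $\mu$ in pair $i$, we have $x_\mu=\tilde x_\mu+u_\mu\Gamma z_i$, where $\Gamma=(G-G')^\top\Sigma^{-1/2}/\sqrt n$ and $\|\Gamma\|\lesssim\omega$. Hence
$$(\mathcal TH-\tilde{\mathcal T}H)_\mu=2u_\mu\tilde x_\mu^\top H\Gamma z_i+u_\mu^2z_i^\top\Gamma^\top H\Gamma z_i .$$
Take $\chi=\sqrt2\operatorname{Tr}(H\Gamma)$, which centers the bilinear form. The uniform bound in (F3) then controls the first term. The second has $\|\cdot\|_1$-norm $\prec\omega^2\|H\|_*$, since $\|X_+\|^2\lesssim n$.

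(c) Let $z_i''$ be row $i$ of $(I-FF^\top)X_-$. Then $(\mathcal TH-\tilde{\mathcal T}H)_\mu=q(G)-q(G')$, where
$$q(G)=\pm z_i^\top HG^\top f_i+z_i''^\top HG^\top f_i+\tfrac12f_i^\top GHG^\top f_i,$$
with the plus sign for $\mu=2i-1$. The triple $(z_i,z_i'',f_i)$ is jointly rotation invariant and independent of $(G,G')$.

For a rotation-invariant pair $(a,b)$ and a fixed $B$, split $b$ along and across $a$. Concentration on the sphere gives
$$|a^\top Bb-(a^\top b)\operatorname{Tr}B/d|\prec|a||b|\|B\|_F/d,$$
with failure probability small enough for a union bound over $\mu$. Here $|z_i''^\top f_i|\prec\omega$ and $|\sqrt m\,z_i^\top f_i/d-g_i|\prec\omega+d^{-1/2}$. Using $\|G\|\lesssim\sqrt d$ and $\|H\|_*\le\sqrt d\|H\|_F$, we obtain
$$|q(G)-u_\mu\operatorname{Tr}(HG)/\sqrt m|\prec\omega\|H\|_F+\omega^2\|H\|_*,$$
and likewise for $G'$. Now $\operatorname{Tr}(HG)/\sqrt m=\omega\langle Z,H\rangle$, while $|\operatorname{Tr}(HG')|\lesssim\|H\|_F$ by independence.

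For deterministic $H$, write the difference as $(x_\mu-\tilde x_\mu)^\top H(x_\mu+\tilde x_\mu)$. Given $X_+$, the first vector is $\mathcal N(0,|f_i|^2I)$ and is independent of the second. The last claim follows. ∎

## Appendix B. Proof of Theorem 1: exact test error

Let $A^\flat=(A_\star-\tau I)^+_{(p)}$ and $q=\min(p,d)$. We treat two cases together.

- **Case U** (parts 1 and 3), where $qd\ll n$. Put $N_0=\sigma Z$ and $r^2=\|A^\flat-A_\star\|_F^2+q\sigma^2$.
- **Case O** (part 2), where $\tau\gg\sigma$. Put $N_0=0$ and $r^2=\|A^\flat-A_\star\|_F^2$.

Here $Z$ comes from Lemma 6, applied conditionally on $\xi$ to the vector in (2). By that lemma and (F2), the noise matrix $N=\frac12\sqrt\Delta\,\mathcal T^*\xi$ satisfies $\|N-\sigma Z\|=o(\sigma)$.

### B.1 Reduction to denoising

For feasible $A$, write $H=A-A^\flat$ and $h=\|H\|_F$. Up to an additive constant, the objective is
$$L_0(A)=\tfrac12\|\mathcal T(A-A_\star)\|_2^2-2\langle N,H\rangle+2\tau\operatorname{Tr}H .$$
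For $t\in[\frac12,2]$, define on the same feasible set
$$\Psi_t(A)=t\|A-A_\star\|_F^2-2\langle N_0,H\rangle+2\tau\operatorname{Tr}H,\qquad V(t)=\min\Psi_t .$$
We claim that
$$\Psi_1(\hat A)\le V(1)+o(r^2). \tag{3}$$

**Localization.** Let $Q$ project onto $\ker A^\flat$. Then $QHQ\succeq0$, and $H-QHQ$ has rank at most $2\operatorname{rk}A^\flat$. Since $\tau^2\operatorname{rk}A^\flat\le r^2$,
$$\tau\operatorname{Tr}H\ge\tau\|H\|_*-3rh. \tag{4}$$
Also $|\langle N_0,H\rangle|\lesssim rh$. Thus $\Psi_t(A)\ge h^2/4-O(r^2)$, and the minimizers of $\Psi_t$ have $h\lesssim r$.

At $A=\hat A$ we have
$$\omega\|H\|_*\le o(1)(r+h),\qquad |\langle N-N_0,H\rangle|\le o(1)\,r(r+h). \tag{5}$$
In Case U, this follows from $\|H\|_*\le\sqrt{2q}\,h$. In Case O, combine (4) with $L_0(\hat A)\le L_0(A^\flat)\lesssim r^2$ to get $\tau\|H\|_*\lesssim r(r+h)$. Then use $\omega\ll\tau$ and $r\le1$.

**Lower bound on the objective.** Consider the matrices $(A-A_\star)/(r+h)$, over all $A$ satisfying the first bound in (5) with a suitable deterministic $o(1)$. They have Frobenius norm at most one. Each is a matrix of nuclear norm $o(1/\omega)$ plus a bounded multiple of the fixed matrix $(A^\flat-A_\star)/r$. The expectation on the right of (F3) is therefore $o(1)$.

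Apply (F3) with $\phi(x)=\min(x^2,M^2)$. By (F1), truncation changes the mean by $o(1)$. Hence
$$\tfrac12\|\mathcal T(\hat A-A_\star)\|_2^2\ge\mathcal E-o(1)(r+h)^2 .$$
With (5), this gives $L_0(\hat A)\ge\Psi_1(\hat A)-o(1)(r+h)^2$. In particular, $h\lesssim r$.

**Upper bound on the objective.** The matrix $A^\circ=(A_\star+N_0-\tau I)^+_{(p)}$ minimizes $\Psi_1$. In Case O it equals $A^\flat$. In Case U, $A^\circ-A^\flat$ is a function of $Z$ with nuclear norm $O(\sqrt q\,r)=o(r/\omega)$.

Apply Lemma 6(c) separately to $A^\circ-A^\flat$ and $A^\flat-A_\star$. This gives $\|(\mathcal T-\tilde{\mathcal T})(A^\circ-A_\star)\|_2=o(r)$. Since $\tilde{\mathcal T}$ is independent of $A^\circ$, (F1) yields $L_0(A^\circ)=V(1)+o(r^2)$. This proves (3).

**Part 3.** Here the feasible set is convex and $r^2\asymp d\sigma^2$. Strong convexity and (3) give $\|\hat A-A^\circ\|_F=o(r)$. Projection onto the cone is nonexpansive, and $A^\circ-A_\star\succeq\sigma Z-\tau I$. Therefore
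$$\|(\sigma Z-\tau I)_+\|_F\le\|A^\circ-A_\star\|_F\le\|\sigma Z-\tau I\|_F .$$
Both outer terms have order $\sigma\sqrt d$, which proves part 3.

### B.2 The value of the denoising problem

In the setting of part 1, choose $p\ll k\ll d$. Write matrices in blocks, with block $0$ spanned by the top $k$ eigenvectors of $A_\star$. Let $Z'$ keep only the block $Z_{00}$, so that $\|Z'\|=o(1)$.

**Lemma 7.** *For fixed $t>0$, uniformly in $i\le p$,*
$$\lambda_i(tA_\star+\sigma Z)-\lambda_i(tA_\star+\sigma Z')=(1+o(1))(\nu(ta_i)-ta_i).$$

*Proof.* Put $Y=tA_\star+\sigma Z$ and $\lambda_i'=\lambda_i(tA_\star+\sigma Z')=ta_i+o(\sigma)$. Fix a small $\epsilon>0$. Consider $z=\nu(a)$ for $a\ge\max\{(1+\epsilon/2)\sigma,\,ta_p/2\}$.

Since $a_{k+1}=o(a_p)$, the matrix $z-Y_{11}$ is positive definite, with inverse $(z-\sigma Z_{11})^{-1}+o(1/z)$. Expand the latter resolvent in a geometric series. Apply (F2) to each power, using the independence of $Z_{01}$ and $Z_{11}$. The semicircle law gives, uniformly in $a$,
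$$Z_{01}(z-Y_{11})^{-1}Z_{10}=a^{-1}(I+o(1)).$$
By the Schur complement, $\lambda_i(Y)-\nu(a)$ has the sign of $\lambda_i(Y_{00})-a+o(\sigma^2/a)$.

If $ta_i\ge(1+\epsilon)\sigma$, then $\lambda_i(Y_{00})=\lambda_i'$, and the sign changes at $a=\lambda_i'+o(\sigma^2/a_i)$. This proves the claim for these indices. For the others, the sign is negative at $a=(1+2\epsilon)\sigma$, so
$$(2-o(1))\sigma=\sigma\lambda_p(Z)\le\lambda_i(Y)\le(2+4\epsilon^2)\sigma .$$
Let $\epsilon\to0$. ∎

By the Eckart–Young theorem,
$$V(t)=t\|A_\star\|_F^2-\frac1t\sum_{i\le p}(\lambda_i(tA_\star+N_0)-\tau)_+^2+2\langle N_0,A^\flat\rangle-2\tau\operatorname{Tr}A^\flat .$$
We pass from $N_0=0$ to $\sigma Z'$, and then to $\sigma Z$. The first step changes the minimum by $o(r^2)$, since both minimizers have $\|H\|_*\lesssim\sqrt p\,r$. The second leaves $\langle N_0,A^\flat\rangle$ unchanged. By Lemma 7 and $\nu(a)-a\asymp\sigma^2/\max(a,\sigma)$, it changes the $i$th square by
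$$\eta(ta_i)^2-(ta_i-\tau)_+^2+o(\sigma^2).$$
Consequently,
$$V(t)=\varphi(t)-2\tau\operatorname{Tr}A^\flat+o(r^2),\qquad \varphi(t)=t\|A_\star\|_F^2-\frac1t\sum_{i\le p}\eta(ta_i)^2 . \tag{6}$$
In Case O, (6) is exact if we put $\sigma=0$ in the definition of $\eta$. We use that convention for Case O below.

### B.3 From the value to the error

Differentiation shows that $\varphi'(t)$ equals $\mathcal R_p$ evaluated at $(\sigma/t,\tau/t)$. Wherever $\eta(ta)>0$, we have $\tau\le C(\sigma+\min(a,\tau))$. It follows that $R(a)$, evaluated at these parameters, is Lipschitz in $t$ with constant $C(\sigma^2+\min(a,\tau)^2)$. Summing gives
$$|\varphi'(t)-\varphi'(1)|\le C|t-1|r^2 .$$
Now $V(t)\le\Psi_1(\hat A)+(t-1)\mathcal E$. Using (3) and (6) at $t=1\pm\epsilon$, we obtain $|\mathcal E-\varphi'(1)|\le C\epsilon r^2+o(r^2)$. Thus $\mathcal E=\varphi'(1)+o(r^2)$.

In Case O, $\varphi'(1)=r^2$, which proves part 2. In Case U, the inequality $|\eta(a)-a|\ge\min(a,\tau)-2\sigma$ gives $r^2\lesssim\mathcal R_p+p\sigma^2$. This proves the formula in part 1.

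Finally, if $\tau\le(2-c)\sigma$, then $\eta(a)\ge\frac c2\max(a,\sigma)$, which forces $R(a)\gtrsim\sigma^2$. If $\sigma=O(a_p)$, then $\sum_{i>p}a_i^2\gtrsim p\sigma^2$. In either case, $p\sigma^2\lesssim\mathcal R_p$. ∎

## Appendix C. Proof of Theorem 2: scaling laws after interpolation

Put
$$r_0^2=\frac n{pd}+\Big(\frac n{d^2}\Big)^{2/5},\qquad s^2=\omega^{2-1/\gamma}.$$
In this appendix, $r$ is a deterministic sequence with $r\gtrsim r_0$ and $d^c\omega\le r\le d^{-c}$ for some $c>0$. Since $r^5\gtrsim1/(d\omega^2)$ and $r^2\ge\omega^2$, we have $r\gtrsim d^{-1/7}$. In particular, the left side of (2) is $o(r^2)$.

For a paired $u$, define $\Omega=(2+r^2)\omega I-\mathcal T^*u$. Lemma 6(a) gives
$$\tfrac12\omega\Lambda_r\preceq\Omega\preceq\tfrac32\omega\Lambda_r. \tag{7}$$

### C.1 Fitting labels close to a paired vector

Let $k=\lceil n/(dr^2)\rceil$, so that $k\lesssim r^3d$. Let $\Pi$ project onto the top $k$ eigenvectors of $Z$. For $v\in\mathbb R^n$, put
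$$D=I-\mathcal T^*v/\omega,\qquad \bar D=\operatorname{Tr}D/d,\qquad \vartheta=\langle\Pi,D\rangle/k .$$
We write $w_S$ for $w$ with its entries outside $S$ set to zero. The next lemma describes the feasible vectors of the dual of trace minimization.

**Lemma 8.** *For all $v$ with $D\succeq0$, there are $\chi\in\mathbb R$ and a set $S$ such that $w=v-\chi u$ satisfies, with $\epsilon=d^{-10}\|v\|_1$,*
$$\|w_{S^c}\|_2^2\lesssim(\bar D+\epsilon)(\vartheta+\epsilon),\qquad \|w_S\|_1\prec\omega\big(\bar D+|\chi|+\|w_{S^c}\|_2\big).$$

*Proof.* We use the construction of Lemma 6. Let $Y_v$ have rows $(v_{2i-1}x_{2i-1}-v_{2i}x_{2i})^\top$, and put $J_v=(I-FF^\top)Y_v$.

**Step 1: $J_v$ is small on a large subspace.** Fix $v$. Condition on $X_+$, $G$ and $(I-FF^\top)X_-(I-\Pi)$. This determines the compression of $\mathcal T^*v$ to $\ker\Pi$. Let $P$ project onto the top $\lceil d/2\rceil$ eigenvectors of this compression. If $D\succeq0$, then $\|PDP\|\le3\bar D$, and
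$$\|P(\mathcal T^*v)\Pi\|_F^2=\omega^2\|PD\Pi\|_F^2\le\omega^2\|PDP\|\langle\Pi,D\rangle\le3\omega^2k\bar D\vartheta .$$

Under the conditioning, $P(\mathcal T^*v)\Pi$ is a fixed matrix plus $(J_vP)^\top\Xi/(\sqrt2n)$. Here $J_vP$ is fixed, and $\Xi$ is an $m\times k$ standard Gaussian matrix in coordinates on the range of $\Pi$. Let $b$ be the $\lceil d/4\rceil$th singular value of $J_vP$. Anderson's inequality and the chi-square lower tail give
$$\|P(\mathcal T^*v)\Pi\|_F^2\ge b^2kd/(16n^2)$$
with probability at least $1-e^{-ckd}$. On this event, $b^2\le48n\bar D\vartheta$. Restricting to the smaller singular values gives a projector $P'$ of rank at least $d/4$ with
$$\tfrac1n\|J_vP'\|_F^2\le48d\bar D\vartheta. \tag{8}$$

The same event works for positive multiples of $v$, and with any multiple of $I$ in the definition of $D$. Since $kd\gg n\log d$, it holds on a whole net of $\{\|v\|_1=1\}$ of mesh $d^{-20}$ in the sup norm. For general $v$, take the nearest point of the rescaled net and add $\epsilon I/2$ to its matrix $D$. This preserves positivity and increases $\bar D,\vartheta$ by at most $\epsilon$. It therefore suffices to deduce the first bound from (8).

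**Step 2: $v$ is close to a multiple of $u$ outside $O(d)$ samples.** The columns of $F$ and of $\operatorname{diag}(g)X_+$ span the same space. So the rows of $J_vP'$ are those of $Y_vP'$ minus $(g_iEz_i)^\top$, for a matrix $E=P'E$.

Write $E=\sqrt2\chi P'+E'$ with $\operatorname{Tr}E'=0$, and put $w=v-\chi u$. The rows of $J_vP'$ are then the transposes of
$$P'(b_iz_i+b_i'z_i')-g_iE'z_i,\qquad b_i,b_i'=(w_{2i-1}\mp w_{2i})/\sqrt2 .$$

Call pair $i$ bad if the Gram matrix of $P'z_i,P'z_i'$ has an eigenvalue below $d/8$. By (F5), the mean squared deviation of these Gram matrices from $(\operatorname{rk}P')I_2$ is $O(d^2\omega^2)$, uniformly in $P'$. Hence the set $S$ of samples in bad pairs has size $O(n\omega^2)=O(d)$.

Expand the squared norms of the good rows, sum, and divide by $n$. There are three terms.

- The first square is at least $\frac d8\|w_{S^c}\|_2^2$.
- The second is at least $\frac14\|E'\|_F^2$. Indeed, its sum over all pairs is $\frac12\operatorname{Tr}(E'\Sigma E'^\top)$, and the bad pairs contribute $\prec\omega^2\|E'\|_F^2$ by (F5).
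- The cross term has absolute value $\prec\sqrt d\,\omega\|w_{S^c}\|_2\|E'\|_F$, by (F5) and $\operatorname{Tr}E'=0$.

The cross term is absorbed by the two squares. Thus $\frac1n\|J_vP'\|_F^2\ge\frac d{16}\|w_{S^c}\|_2^2$, and (8) gives the first bound.

**Step 3: the exceptional samples.** Let $\Theta_S$ be the principal submatrix of $\Theta$ on $S$, and set
$$c=\Theta_S^{-1}\big(d\operatorname{sgn}(w_\mu)/|x_\mu|^2\big)_{\mu\in S},\qquad B=\sum_{\mu\in S}c_\mu(\hat x_\mu\hat x_\mu^\top-I/d).$$
Then $\operatorname{Tr}B=0$ and $(\mathcal TB)_\mu=d\operatorname{sgn}(w_\mu)$ on $S$.

By (F5) and Cauchy–Schwarz, $\sum|c_\mu|\lesssim d$. The off-diagonal entries of $\Theta$ have size $\prec1/d$, so the equation for $c$ gives $\max|c_\mu|\prec1$. By (F5) again, $\|B\|\prec1$ and $\|\mathcal TB\|_2\prec d\omega$. Finally,
$$d\|w_S\|_1=-\omega\langle D,B\rangle-\langle\chi u+w_{S^c},\mathcal TB\rangle\prec d\omega\big(\bar D+|\chi|+\|w_{S^c}\|_2\big).\qquad∎$$

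**Lemma 9 (Fitting without a rank constraint).** *Fix $C_1$. For all $e$ with $\|e\|_\infty\le r\log^{C_1}d$, there is $B\succeq0$ such that*
$$\mathcal TB=u+e,\qquad \omega\operatorname{Tr}B\le1,\qquad \langle\Omega,B\rangle\lesssim r^2+\|e\|_2^2 .$$

*Proof.* The matrix $P_0=\Pi/(2\omega k)$ has $\|P_0\|_F\le r$. By (F4), $\omega\langle Z,P_0\rangle=1+O(r^2)$. Lemma 6(c), (F1) and (7) give
$$\|\mathcal TP_0-u\|_2\lesssim r,\qquad \|\mathcal TP_0-u\|_\infty\prec r,\qquad \langle u,\mathcal TP_0\rangle=1+O(r^2).$$
Choose $t_0$ so that $e'=u+e-t_0\mathcal TP_0$ is orthogonal to $u$. Then
$$t_0=\langle u,u+e\rangle+O(r^2)=1+o(1),\qquad \|e'\|_2\lesssim r+\|e\|_2,\qquad \|e'\|_\infty\prec r.$$

By semidefinite duality,
$$\min\{\omega\operatorname{Tr}B:B\succeq0,\ \mathcal TB=u+e\}=\sup\{\langle v,u+e\rangle:D\succeq0\}.$$
The dual is strictly feasible at $v=0$, so the primal is feasible and attained if the supremum is finite. For feasible $v$, take $w$ and $S$ from Lemma 8. Since $\langle v,\mathcal TP_0\rangle=\frac12(1-\vartheta)$,
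$$\langle v,u+e\rangle=\tfrac12t_0(1-\vartheta)+\langle w,e'\rangle. \tag{9}$$

We first bound $U=|\chi|+\|w_{S^c}\|_2+\|w_S\|_1$, which is at least $\|v\|_1$. The bound $\big||x_\mu|^2-d\big|\prec\sqrt d$ gives $|\bar D-1|\prec U/(\sqrt d\,\omega)$, and so $\bar D\le1+o(1)U$. Lemma 8 now yields
$$\|w_{S^c}\|_2\lesssim1+\vartheta+o(1)U,\qquad \|w_S\|_1\prec\omega(1+U).$$
The identity for $\langle v,\mathcal TP_0\rangle$ then gives $|\chi|\lesssim1+\vartheta+o(1)U$. Hence $U\lesssim1+\vartheta$.

Returning to Lemma 8, we obtain
$$\|w_{S^c}\|_2\lesssim\sqrt\vartheta+\vartheta+d^{-5},\qquad \|w_S\|_1\prec\omega(1+\vartheta).$$
Therefore $\langle w,e'\rangle\lesssim(\sqrt\vartheta+\vartheta)\|e'\|_2+r^2(1+\vartheta)$. Maximizing (9) over $\vartheta\ge0$ bounds the dual value by $t_0/2+O(r^2+\|e\|_2^2)$. The claims follow from $\langle\Omega,B\rangle=(2+r^2)\omega\operatorname{Tr}B-\langle u,u+e\rangle$. ∎

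### C.2 Reducing the rank

**Lemma 10.** *Fix $C_2>1$. If $\|e\|_2\lesssim r$ and $\|e\|_\infty\prec r$, then there is $B\succeq0$ of rank at most $p/2$ with*
$$\|\mathcal TB-u-e\|_2\le2d^{-C_2},\qquad 2\omega\operatorname{Tr}B\le\|u+e\|_2+O(r^2).$$

*Proof.* Put $e_1=e$, $J=\lceil C_2\log_2d\rceil$ and $p_j=\lfloor p/(4j^2)\rfloor$. At step $j\le J$, let $B_j$ be given by Lemma 9 for $e_j$. Let $\bar B_j$ be the empirical second moment matrix of $p_j$ independent $\mathcal N(0,B_j)$ vectors.

We have $x_\mu^\top B_jx_\mu=\operatorname{Tr}B_j+(u+e_j)_\mu\le2/\omega$. So each entry of $\mathcal T(\bar B_j-B_j)$ is an average of $p_j$ independent centered variables of subexponential norm $O(1/\omega)$. Also $1/(\omega\sqrt{p_j})\lesssim jr$. By the inequalities of Markov and Bernstein, some realization satisfies
$$\|\mathcal T(\bar B_j-B_j)\|_2\le Cjr,\qquad \|\mathcal T(\bar B_j-B_j)\|_\infty\le Cjr\log d,\qquad \langle\Omega,\bar B_j\rangle\le4\langle\Omega,B_j\rangle .$$
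Choose it and put $e_{j+1}=e_j+\mathcal T(B_j-\bar B_j)$. Then $\|e_j\|_2\lesssim j^2r$ and $\|e_j\|_\infty\prec r$ throughout, so Lemma 9 applies at every step.

Let $B=\sum_{j\le J}2^{-j}\bar B_j$. Its rank is at most $\sum p_j\le p/2$. Since $\mathcal T\bar B_j=2(u+e_j)-(u+e_{j+1})$, the predictions telescope:
$$\mathcal TB=u+e-2^{-J}(u+e_{J+1}).$$
Moreover, $\langle\Omega,B\rangle\lesssim r^2\sum_j2^{-j}j^4\lesssim r^2$. Conclude with $2\omega\operatorname{Tr}B\le\langle u,\mathcal TB\rangle+\langle\Omega,B\rangle$. ∎

### C.3 An inequality for every minimizer

From now on, $u$ is the vector in (2). Put $\kappa=\tau/\omega\le\sqrt\Delta/2$ and $\hat e=y-\mathcal T\hat A$.

**Lemma 11.** *Let $K\le p/2$ satisfy $\|A_\star-A_K\|_F\lesssim r$. Then $H=\hat A-A_K$ satisfies*
$$\omega\operatorname{Tr}H\lesssim1,\qquad \frac1{2\kappa}\|\hat e-\kappa u\|_2^2+\langle\Omega,H\rangle\lesssim r^2. \tag{10}$$

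*Proof.* We first construct a competitor. Let
$$y'=\xi+\mathcal T(A_\star-A_K)/(\sqrt\Delta-\kappa).$$
By (F1) and independence, $\|y'\|_2=1+O(r^2)$.

Lemma 10 needs closeness to a paired vector in the sup norm. To obtain it, give every unmatched sample of Section A.2 an auxiliary partner, with a fresh Gaussian input and the opposite rounded noise value. This increases $n$ by a factor $1+O(d^{-1/2})$. Let $u^+$ be the normalized vector of all the rounded values. It is paired, and $|u^+_\mu-\xi_\mu|\prec\omega$ on the original samples.

Extend $y'$ by $u^+$ on the auxiliary samples. Apply Lemma 10 to this enlarged sample with $e=y'-u^+$, and then discard the auxiliary equations. We obtain $B\succeq0$ of rank at most $p/2$ with
$$\|\mathcal TB-y'\|_2\le3d^{-C_2},\qquad 2\omega\operatorname{Tr}B\le1+O(r^2).$$

The feasible matrix $A_K+(\sqrt\Delta-\kappa)B$ has residual $\kappa\xi+O(d^{-C_2})$. Since $\kappa\ge d^{-1/c_0}$, taking $C_2$ large gives
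$$L(\hat A)-2\tau\operatorname{Tr}A_K\le\kappa\sqrt\Delta-\tfrac12\kappa^2+O(\kappa r^2).$$
This proves the trace bound. The left side is also exactly
$$\tfrac12\|\hat e-\kappa u\|_2^2+\kappa\langle2\omega I-\mathcal T^*u,H\rangle+\kappa\langle u,y-\mathcal TA_K\rangle-\tfrac12\kappa^2 .$$
By (2) and the independence of $u$ from the inputs, $\langle u,y-\mathcal TA_K\rangle=\sqrt\Delta+O(r^2)$. Divide by $\kappa$ and add $r^2\omega\operatorname{Tr}H\lesssim r^2$. ∎

### C.4 The upper bound

**Lemma 12.** *Fix $\theta\in[r,1]$. For all $H=H_1+B$ with $H_1$ symmetric and $B\succeq0$,*
$$\|H\|_F\lesssim\min_\chi\|\mathcal TH-\chi u\|_1+\omega\|H_1\|_*+\frac\omega\theta\langle\Lambda_\theta,B\rangle .$$

*Proof.* We first prove this for $\tilde{\mathcal T}$, conditionally on $Z$. The pair sums $\psi_i=(\tilde{\mathcal T}H)_{2i-1}+(\tilde{\mathcal T}H)_{2i}$ are i.i.d., with $\mathbb E|\psi_i|\ge c\|H\|_F$. Since $u$ cancels within pairs,
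$$\frac1n\sum_i|\psi_i|\le\min_\chi\|\tilde{\mathcal T}H-\chi u\|_1 .$$
Consider the set where $\omega\|H_1\|_*+\frac\omega\theta\langle\Lambda_\theta,B\rangle\le1$. By (F3), the expected uniform deviation of $\frac1n\sum|\psi_i|$ on this set is at most
$$\frac C\omega\,\mathbb E\|\tilde{\mathcal T}^*\varepsilon\|+\frac{C\theta}\omega\,\mathbb E\|\Lambda_\theta^{-1/2}(\tilde{\mathcal T}^*\varepsilon)\Lambda_\theta^{-1/2}\|,$$
where the signs $\varepsilon$ are constant within pairs. This is $O(1)$ by (F2) and (F4). Homogeneity proves the claim for $\tilde{\mathcal T}$.

Lemma 6(b) transfers it to $\mathcal T$. The error terms are absorbed because $\Lambda_\theta\succeq\frac12\theta^2I$ and $\omega\le d^{-c}\theta$. ∎

Take $K=\lceil\omega^{-1/\gamma}\rceil$ and $r^2=r_0^2+s^2$. Then $K\ll p$, and both $\omega\sqrt K$ and $\|A_\star-A_K\|_F$ are $O(s)$.

Let $Q$ project onto $\ker A_K$. Write $H=\hat A-A_K=H_1+B$ with $B=Q\hat AQ$, and put $h=\|H\|_F$. The matrix $H_1$ has rank at most $2K$, so $\omega\|H_1\|_*\lesssim rh$. From (7) and (10),
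$$\|\hat e-\kappa u\|_2^2+\omega\langle\Lambda_r,B\rangle\lesssim r^2+rh,\qquad \omega\operatorname{Tr}B\le\omega\operatorname{Tr}\hat A\lesssim1. \tag{11}$$
Also $\mathcal TH=y-\mathcal TA_K-\hat e$ and $\|y-\mathcal TA_K-\sqrt\Delta\,u\|_2\lesssim r$. Lemma 12 with $\theta=Mr$ therefore gives
$$h\lesssim r+\sqrt{rh}+rh+\frac{r+h}M+Mr .$$
Thus $h\lesssim Mr$ for every slowly diverging $M$, and so $h\lesssim r$. This proves $\mathcal E\lesssim r_0^2+s^2$.

### C.5 The lower bound

By passing to subsequences, it suffices to treat the cases $s=O(r_0)$ and $r_0=o(s)$.

**Case I: $s=O(r_0)$.** Keep $K$ and $r$ from Section C.4. Since $h\lesssim r$, (11) gives $\langle u,\mathcal TH\rangle=\sqrt\Delta-\kappa+O(r)$. Also $\langle\Omega,H\rangle\ge\langle\Omega,H_1\rangle\ge-O(r^2)$. Hence
$$2\omega\operatorname{Tr}\hat A\ge\sqrt\Delta-\kappa-o(1).$$

Truncate $A_\star$ at rank $\lceil K\log d\rceil$. The head has trace $o(1/\omega)$ and the tail has Frobenius norm $o(s)$. So every projector $P$ of rank at most $j$ satisfies
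$$\sqrt{\mathcal E}\ge\frac{\langle P,\hat A\rangle-o(1/\omega)}{\sqrt j}-o(s). \tag{12}$$
Taking $P$ to project onto the range of $\hat A$ gives
$$\sqrt{\mathcal E}\ge(\sqrt\Delta-\kappa-o(1))\sqrt{n/(4pd)}-o(s).$$
This proves the last assertion of Theorem 2. It also proves $\mathcal E\gtrsim r^2$ when $n/(pd)\ge r_0^2/2$.

Otherwise, $r^5\asymp n/d^2$. Let $P$ be the spectral projector of $\Lambda_r$ on $[0,Mr^2]$. By (F4), its rank is $O(M^{3/2}r^3d)$. By (11), $\omega\langle I-P,B\rangle\lesssim1/M$. Since $\|\hat A-B\|_*\lesssim\sqrt K=o(1/\omega)$, we get $\langle P,\hat A\rangle\gtrsim1/\omega$. For $M$ diverging slowly enough, (12) gives
$$\mathcal E\gtrsim M^{-3/2}\,\frac n{d^2r^3}\asymp M^{-3/2}r^2 .$$
Hence $\mathcal E\gtrsim r^2$.

**Case II: $r_0=o(s)$.** Apply Lemma 11 with $K=\lceil M\omega^{-1/\gamma}\rceil$ and $r^2=K^{1-2\gamma}$. These choices are allowed when $M$ diverges slowly enough.

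Let $Q$ now project onto $\ker A_{2K}$, and put $E=\hat A-A_\star$. Then
$$\hat A-A_K=(A_{2K}-A_K)+Q\hat AQ+(E-QEQ).$$
Take the inner product with $\Omega$. The first matrix is deterministic and positive semidefinite, so its inner product with $Z$ is $o(1)$ times its trace. By (7), it contributes at least $c\omega K^{1-\gamma}$. The second contribution is nonnegative. The third matrix has rank at most $4K$, so it contributes $O(\omega\sqrt{K\mathcal E})$.

Thus (10) gives
$$\omega K^{1-\gamma}\lesssim K^{1-2\gamma}+\omega\sqrt{K\mathcal E}.$$
The first term on the right is at most $M^{-\gamma}$ times the left side. Therefore $\mathcal E\gtrsim K^{1-2\gamma}\asymp M^{1-2\gamma}s^2$. As $M$ is arbitrary, $\mathcal E\gtrsim s^2$. This completes the proof of Theorem 2. ∎

## Appendix D. Proof of Theorem 4: no divergence at $n=2pd$

**The true error.** Fix $A\succeq0$ with $\|A\|_F=1$, and let $\Phi$ be the distribution function of $(\mathcal TA)_1$. This variable is a convex function of a Gaussian vector, so $\Phi$ is log-concave by Prékopa's theorem. By (F1) and the Paley–Zygmund inequality, $\Phi(-c_1)\ge c_1$ for an absolute constant $c_1>0$.

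Log-concavity then gives $\Phi'\le(2/c_1)\log(1/c_1)$ on $[-c_1/2,\infty)$. Thus $\mathbb P(|(\mathcal TA)_1|\le t)\le Ct$ for all $t>0$, and
$$\mathbb P(\|\mathcal TA\|_1\le t)\le\big(e\,\mathbb Ee^{-|(\mathcal TA)_1|/t}\big)^n\le(C't)^n .$$

The positive semidefinite matrices of rank at most $p$ and unit Frobenius norm have an $\epsilon$-net of size at most $(9/\epsilon)^{p(d+1)}$. This follows by covering eigenvalues and eigenvectors separately, as in [18, Lemma 3.1]. By (F3), with probability arbitrarily close to one for a large constant $C_1$, all $H$ of rank at most $2p$ satisfy $\|\mathcal TH\|_1\le C_1\|H\|_F$.

The probability that some net point has $\|\mathcal TA\|_1\le2C_1\epsilon$ is at most
$$(9/\epsilon)^{n/(1+c)}(2C'C_1\epsilon)^n,$$
which tends to zero for small fixed $\epsilon$. Hence $\|A\|_F\lesssim\|\mathcal TA\|_1$ for all feasible $A$. For every $\lambda\ge0$, comparison with $A=0$ gives $\|\mathcal T\hat A\|_2\le2\|y\|_2\lesssim1$. So $\mathcal E\lesssim1$.

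**The predicted error.** Let $(\delta,\epsilon)$ now denote a positive solution of the equations in [2, Result 1] at $n=2pd$. Put $t=\delta\sqrt{p/d}$ and $b=\tilde\lambda\epsilon\sqrt{p/d}$. The predicted error is $4t^2-\Delta/2$, and the equations become
$$8t^2\big(1-\tau\sqrt p/b\big)=t\,\partial_tJ,\qquad 4t^2-\Delta/2=1+(t\partial_t+b\partial_b-1)J,$$
where
$$J=\|A^\circ\|_F^2,\qquad A^\circ=\big(A_\star+(tZ-bI)/\sqrt p\big)^+_{(p)} .$$
Here $p\to\infty$. Also $\tau\sqrt p\to0$, because $p\sigma^2=\Delta/8$.

Suppose that the predicted error is nonnegative and bounded. Then $t$ stays in a compact subset of $(0,\infty)$. If $b\to\infty$ along a subsequence, then $A^\circ$ has rank $o(p)$ and bounded Frobenius norm. Thus $\partial_tJ=2\langle Z,A^\circ\rangle/\sqrt p\to0$, contradicting the first equation. We may therefore assume that $(t,b)$ converges.

Choose $j$ with $p^{1/(2\gamma)}\ll j\ll p$. By Weyl's inequalities and (F4), the first $j$ eigenvalues contribute $1+o(1)$ to $J$, and the others contribute $(2t-b)_+^2+o(1)$. The function $J$ is convex in $(t,b)$ and its limit is continuously differentiable, so its derivatives converge as well.

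The second equation now gives $4t^2-\Delta/2=(2t-b)_+^2$ in the limit, which forces $b>0$. The first then gives $8t^2=4t(2t-b)_+$, which forces $b=0$. This contradiction completes the proof. ∎
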